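# A short proof of the almost sure convergence rate of stochastic composite objective mirror descent

Claude

*Autonomous unpublished manuscript*

**Abstract** Liang, Xu, Zhang and Mandic obtained an almost sure rate for stochastic composite objective mirror descent (SCOMID) with biased gradient estimates and a non-convex, non-smooth regularizer. Their proof uses a three-point lemma twice, then the Robbins–Siegmund theorem, then a rate lemma of Liu and Yuan. We give a short, self-contained proof that needs none of these. Up to an additive term, the gradient error changes the weight of the Bregman distance in the subproblem by at most one half. This gives the descent inequality in a single chain. A scalar recursion and the tail of a convergent series then give the rate. The theorem is recovered in full, with a stepsize bound four times as large.

**Keywords** Mirror descent · Almost sure rate · Biased gradients · Non-convex regularizer · Elementary proof

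## 1 Introduction

We study the composite problem

$$\min_{x\in X}\ \{\Phi(x)=F(x)+R(x)\},\tag{1}$$

in which $X\subset\mathbb R^d$ is closed and convex and $F$ is smooth. Neither $F$ nor $R$ need be convex, and $R$ need not be smooth. Starting from $x_1\in X$, SCOMID [4] uses an estimate $g_t$ of $\nabla F(x_t)$ and a stepsize $\eta_t>0$ to compute

$$x_{t+1}\in\arg\min_{y\in X}\ \{\eta_t\langle g_t,y\rangle+\eta_tR(y)+B_{\psi_t}(y,x_t)\}.\tag{2}$$

Here $B_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$ is the Bregman distance.

For convex $R$ and unbiased $g_t$, this method was analysed by Ghadimi, Lan and Zhang [6] and by Fatkhullin and He [5]. Liang, Xu, Zhang and Mandic [8] dispensed with both restrictions. Their main result, Theorem 1 of [8], states that the generalized projected gradient $G$ satisfies

$$\min_{1\le i\le t}\eta_i\|G_{\eta_i/2}(x_i,x_i^+)\|^2=o\Big(1\Big/\sum_{j=1}^t\eta_j\Big)\quad\text{a.s.}$$

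The proof in [8] is the only one we know. Its longest part derives a descent inequality by passing through the objective value at an auxiliary point $x_t^+$. Driggs, Liang and Schönlieb [3, Sect. 3.2] derive the Euclidean case in the same way, and the pattern appears for convex $R$ in Reddi et al. [11]. The remaining work is done by results quoted from Robbins and Siegmund [12] and Liu and Yuan [9]. Table 1 shows how we replace each part.

**Table 1** The two proofs, for $L$-smooth $F$ and $\mu$-strongly convex $\psi_t$

| | Proof in [8] | This paper |
|---|---|---|
| Descent inequality | Three-point lemma applied twice; displays (20)–(26) and (30)–(39) there | One two-sided bound and one chain, (7)–(8) |
| Smoothness used | Upper and lower quadratic bounds | Upper bound, once |
| Summability | Robbins–Siegmund theorem, hence martingale convergence | $u_{t+1}\le(1+\gamma_t)u_t$ and monotone convergence |
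| Rate | Weighted-average lemma of [9] | Tail of a convergent series |
| Stepsize bound | $\mu/(8L)$ | $\mu/(2L)$ |

The simplification comes from two observations.

- The noisy subproblem lies between two noiseless ones, with Bregman weights $1/2$ and $3/2$. It can therefore be compared directly with the subproblem defining $x_t^+$, which has weight $2$. The value $\Phi(x_t^+)$ and the distance $\|x_{t+1}-x_t^+\|$ never appear.
- The rate requires only that one non-negative series be finite. No supermartingale has to converge, so a bound on an expectation suffices.

Several ingredients are familiar. Trading a gradient error for a quadratic term and a constant is standard in the theory of inexact oracles [2, 10]. The optimal value of the noiseless subproblem is the forward-backward envelope used in [5]. Multiplying the descent inequality by a stepsize is taken from [8]. Li and Orabona [7], among others, deduce almost sure summability from a finite expectation. Our last step is the classical weighted form of Olivier's theorem (see [1, Lemma 1.2]), which we prove in place. What we contribute is the direct comparison of subproblems and the resulting short proof. No result from these papers is assumed.

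## 2 Preliminaries

### 2.1 Notations

- $\Phi^*$ is a lower bound for $\Phi$, and
$$\Delta_t=\Phi(x_t)-\Phi^*,\qquad e_t=g_t-\nabla F(x_t),\qquad S_t=\eta_1+\dots+\eta_t.$$
- $\mathcal F_t=\sigma(x_1,\dots,x_t)$ and $\mathbb E_1=\mathbb E[\,\cdot\mid\mathcal F_1]$.

For a fixed starting point, $\mathbb E_1$ is the ordinary expectation. Conditioning only serves to allow a random $x_1$ without an integrability assumption. We apply $\mathbb E_1$ only to variables $Z\ge0$, for which it is always defined. If $\mathbb E_1Z<\infty$ a.s., then $Z<\infty$ a.s., since $Z$ is integrable on each event $\{\mathbb E_1Z\le k\}$.

As is implicit in [8], the stepsizes are deterministic, $\Phi(x_1)$ is finite, and the minimizers in (2) and (3) exist and are chosen measurably. They need not be unique.

### 2.2 Convergence criterion

The criterion of [8] is built from a noiseless step with half the stepsize:

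$$x_t^+\in\arg\min_{y\in X}\ \Big\{\frac{\eta_t}{2}\langle\nabla F(x_t),y\rangle+\frac{\eta_t}{2}R(y)+B_{\psi_t}(y,x_t)\Big\}.\tag{3}$$

The generalized projected gradient is $G_{\eta_t/2}(x_t,x_t^+)=2(x_t-x_t^+)/\eta_t$. It equals $\nabla F(x_t)$ when $X=\mathbb R^d$, $R=0$ and $\psi_t=\|\cdot\|^2/2$. We abbreviate the quantity to be bounded as

$$a_t=\eta_t\|G_{\eta_t/2}(x_t,x_t^+)\|^2=\frac{4}{\eta_t}\|x_t-x_t^+\|^2.\tag{4}$$

### 2.3 Definitions and lemmas

**Definition 1** A differentiable function $F$ is *$L$-smooth* if $\nabla F$ is $L$-Lipschitz. Integrating $\nabla F$ along a segment then gives

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2.\tag{5}$$

**Definition 2** A differentiable function $\psi$ is *$\mu$-strongly convex*, where $\mu>0$, if $B_\psi(y,x)\ge\frac\mu2\|y-x\|^2$ for all $x,y\in X$.

We need one lemma. It holds for every value of $g_t$.

**Lemma 1** *Let $F$ be $L$-smooth, let $\psi_t$ be $\mu$-strongly convex, and let $\eta_t\le\mu/(2L)$. Then*

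$$\Phi(x_{t+1})+\frac{\mu}{16}a_t\le\Phi(x_t)+\frac{2\eta_t}{\mu}\|e_t\|^2.\tag{6}$$

*Proof* For $y\in X$, put

$$h(y)=\langle\nabla F(x_t),y-x_t\rangle+R(y)-R(x_t),\qquad D(y)=\frac{B_{\psi_t}(y,x_t)}{\eta_t},\qquad\delta=\frac{\eta_t}{\mu}\|e_t\|^2.$$

By (2), $x_{t+1}$ minimizes $Q(y)=h(y)+D(y)+\langle e_t,y-x_t\rangle$. By (3), $x_t^+$ minimizes $h+2D$. The latter function vanishes at $x_t$, so $(h+2D)(x_t^+)\le0$.

Young's inequality and strong convexity give

$$|\langle e_t,y-x_t\rangle|\le\delta+\frac{\mu}{4\eta_t}\|y-x_t\|^2\le\delta+\tfrac12D(y),$$

that is,

$$h+\tfrac12D-\delta\ \le\ Q\ \le\ h+\tfrac32D+\delta.\tag{7}$$

Since $L/2\le\mu/(4\eta_t)$, inequality (5) gives $\Phi(y)-\Phi(x_t)\le h(y)+\frac12D(y)$. Hence

$$\Phi(x_{t+1})-\Phi(x_t)\overset{(7)}{\le}Q(x_{t+1})+\delta\le Q(x_t^+)+\delta\overset{(7)}{\le}\big(h+\tfrac32D\big)(x_t^+)+2\delta\le2\delta-\tfrac12D(x_t^+).\tag{8}$$

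Finally, $\frac12D(x_t^+)\ge\frac{\mu}{4\eta_t}\|x_t^+-x_t\|^2=\frac{\mu}{16}a_t$. $\square$

## 3 Almost sure convergence rate analysis

We work under Assumption 1 of [8].

**Assumption 1**

(a) $\Phi\ge\Phi^*$ on $X$ for some real number $\Phi^*$.

(b) $F$ is $L$-smooth and every $\psi_t$ is $\mu$-strongly convex.

(c) For some constants $\sigma>0$ and $\alpha_t\ge0$,
$$\mathbb E[\|e_t\|^2\mid\mathcal F_t]\le\alpha_t\Delta_t+\sigma^2.\tag{9}$$

**Theorem 1** *Under Assumption 1, let the stepsizes in (2) be non-increasing, with*

$$\sum_{t=1}^\infty\eta_t^2<\infty,\qquad\sum_{t=1}^\infty\eta_t\alpha_t<\infty,\qquad\sum_{t=1}^\infty\eta_t=\infty,\qquad\eta_t\le\frac{\mu}{2L}.\tag{10}$$

*Then*

$$\min_{1\le i\le t}\eta_i\|G_{\eta_i/2}(x_i,x_i^+)\|^2=o(1/S_t)\quad\text{a.s.}\tag{11}$$

*Proof* Define

$$u_t=1+\mathbb E_1\Big[\eta_t\Delta_t+\frac{\mu}{16}\sum_{i<t}\eta_ia_i\Big],\qquad\gamma_t=\frac2\mu\big(\eta_t\alpha_t+\sigma^2\eta_t^2\big).$$

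Subtract $\Phi^*$ from both sides of (6), multiply by $\eta_t$, and use $\eta_{t+1}\Delta_{t+1}\le\eta_t\Delta_{t+1}$. Applying $\mathbb E_1$ and (9) gives

$$u_{t+1}\le u_t+\frac2\mu\Big(\eta_t\alpha_t\,\mathbb E_1[\eta_t\Delta_t]+\sigma^2\eta_t^2\Big)\le(1+\gamma_t)u_t,\tag{12}$$

because both $\mathbb E_1[\eta_t\Delta_t]$ and $1$ are at most $u_t$. Thus $\sup_tu_t\le(1+\eta_1\Delta_1)\exp(\sum_t\gamma_t)$, which is finite by (10). By monotone convergence, $\mathbb E_1\sum_i\eta_ia_i<\infty$, and so $\sum_i\eta_ia_i<\infty$ a.s.

Fix an outcome for which this series converges. For $t>m$,

$$(S_t-S_m)\min_{i\le t}a_i\le\sum_{i>m}\eta_ia_i.\tag{13}$$

Since $S_t\to\infty$, we have $S_t/(S_t-S_m)\to1$ for fixed $m$. Therefore $\limsup_tS_t\min_{i\le t}a_i\le\sum_{i>m}\eta_ia_i$. Letting $m\to\infty$ proves (11). $\square$

**Remark 1** Theorem 1 contains Theorem 1 of [8]. In place of the last two conditions in (10), that theorem assumes $\sum_t\eta_{t+1}/S_t=\infty$ and $\eta_t\le\mu/(8L)$. These imply ours, since $\eta_{t+1}/S_t\le\eta_{t+1}/\eta_1$. The other hypotheses and the conclusion are identical.

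This completes the proof of the main theorem. The rest of the section records by-products and treats the secondary results of [8].

**Remark 2** The argument gives two extensions.

(i) Unlike display (40) of [8], it does not use $\mathcal F_t$-measurability of $x_t^+$. Thus $\psi_t$ may depend on $g_t$, as in AdaGrad, provided it remains $\mu$-strongly convex.

(ii) The stepsizes need not be monotone. Let $(w_t)$ be the non-increasing rearrangement of the positive null sequence $(\eta_t)$. Use $w_t\Delta_t$ and $w_ia_i$ in the definition of $u_t$, and multiply (6) by $w_t$. Then (12) holds with $\gamma_t=\frac2\mu(\eta_t\alpha_t+\sigma^2w_t\eta_t)$, which is summable by the Cauchy–Schwarz inequality. The proof yields $\min_{i\le t}a_i=o(1/\sum_{i\le t}w_i)$, and $\sum_{i\le t}w_i\ge S_t$.

**Corollary 1** *In the setting of Theorem 1, let $\eta_t=\beta/(1+\gamma\beta t^{1/2+\epsilon})$ with $\beta,\gamma>0$ and $0<\epsilon<1/2$. Then, almost surely,*

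$$\min_{i\le t}a_i=o(t^{-1/2+\epsilon})\qquad\text{and}\qquad\min_{i\le t}\|G_{\eta_i/2}(x_i,x_i^+)\|^2=o(t^{2\epsilon}).$$

*Proof* Here $\eta_t$ has exact order $t^{-1/2-\epsilon}$ and $S_t$ has exact order $t^{1/2-\epsilon}$, so the first claim is (11). The second minimum is at most $\eta_t^{-1}$ times the first. $\square$

**Remark 3** The second bound is the one in Corollary 1 of [8]. It does not say that the minimum tends to zero, and under Assumption 1 that can fail. Take $X=\mathbb R$, $R=0$, $F(x)=\psi_t(x)=x^2/2$, $x_1=1$ and $g_t=x_t-1$. Then (9) holds with $\alpha_t=0$ and $\sigma=1$, while $x_t=1$ and $G_{\eta_t/2}(x_t,x_t^+)=1$ for all $t$. In particular, the factor $\eta_i$ in (11) cannot be removed.

The convergence of function values [8, Theorem 2] also follows from Lemma 1 without martingales.

**Theorem 2** *Under Assumption 1, let $\sum_t\eta_t<\infty$, $\sum_t\eta_t\alpha_t<\infty$ and $\eta_t\le\mu/(2L)$. Then $\Phi(x_t)$ converges a.s. to a finite random variable.*

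*Proof* Put $v_t=1+\mathbb E_1\Delta_t$. By (9), $\mathbb E_1\|e_t\|^2\le(\alpha_t+\sigma^2)v_t$, so (6) gives

$$v_{t+1}\le\Big(1+\frac2\mu\eta_t(\alpha_t+\sigma^2)\Big)v_t.$$

Hence $\sup_tv_t<\infty$. It follows that $\mathbb E_1\sum_t\eta_t\|e_t\|^2<\infty$, so this series converges a.s. By (6), the non-negative sequence $\Delta_t+\frac2\mu\sum_{i\ge t}\eta_i\|e_i\|^2$ is non-increasing, and therefore converges. Its second term tends to zero, so $\Delta_t$ converges. $\square$

**Remark 4** The limit is called a constant in [8], but it can depend on the outcome. With $X$, $R$, $F$ and $\psi_t$ as in Remark 3, take $x_1=0$, let $g_1$ be uniform on $\{0,1\}$, and let $g_t=x_t$ for $t\ge2$. Then $x_t\to-\eta_1g_1\prod_{i\ge2}(1-\eta_i)$. The product is positive, so $\lim_t\Phi(x_t)$ takes two different values.

## 4 Conclusions

The almost sure rate of [8] follows from three elementary facts: the comparison (7) between noisy and noiseless subproblems, the scalar recursion (12), and the tail bound (13). The only probability needed is the tower property and monotone convergence. The same proof allows larger stepsizes, non-monotone stepsizes, and distance generating functions that depend on the current gradient estimate.

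## References

1. Combettes, P.L., Madariaga, J.I.: Almost supermartingale extensions of Olivier's theorem. arXiv:2607.02489 (2026)
2. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* **146**, 37–75 (2014)
3. Driggs, D., Liang, J., Schönlieb, C.B.: On biased stochastic gradient estimation. *J. Mach. Learn. Res.* **23**(24) (2022). Section number as in arXiv:1906.01133
4. Duchi, J., Shalev-Shwartz, S., Singer, Y., Tewari, A.: Composite objective mirror descent. In: *Conference on Learning Theory*, pp. 14–26 (2010)
5. Fatkhullin, I., He, N.: Taming nonconvex stochastic mirror descent with general Bregman divergence. In: *AISTATS* (2024). arXiv:2402.17722
6. Ghadimi, S., Lan, G., Zhang, H.: Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.* **155**, 267–305 (2016)
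7. Li, X., Orabona, F.: On the convergence of stochastic gradient descent with adaptive stepsizes. In: *AISTATS* (2019). arXiv:1805.08114
8. Liang, Y., Xu, D., Zhang, N., Mandic, D.P.: Almost sure convergence of stochastic composite objective mirror descent for non-convex non-smooth optimization. *Optim. Lett.* (2023)
9. Liu, J., Yuan, Y.: On almost sure convergence rates of stochastic gradient methods. arXiv:2202.04295 (2022)
10. Nabou, Y., Glineur, F., Necoara, I.: Proximal gradient methods with inexact oracle of degree $q$ for composite optimization. arXiv:2401.10624 (2024)
11. Reddi, S.J., Sra, S., Póczos, B., Smola, A.J.: Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. In: *Advances in Neural Information Processing Systems*, vol. 29 (2016)
12. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: *Optimizing Methods in Statistics*, pp. 233–257 (1971)
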